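# A short convergence proof for regularized gradient-projection methods for equilibrium and constrained convex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Huang studied an implicit and an explicit regularized gradient-projection scheme in Hilbert space. They proved that both converge in norm to a common solution, assumed to exist, of a monotone equilibrium problem and a convex minimization problem with inverse strongly monotone gradient. We derive both theorems, under their original hypotheses, from one estimate: wherever it starts, a sufficiently late step either lands near the selected solution or reduces the distance to it by an explicit factor. The proof needs no preliminary bound on the iterates, no comparison of consecutive steps, and no convergence lemma for real sequences. It also does not use the three bounded-variation conditions of the explicit theorem.

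**MSC:** 47H09; 47J25; 65K15

**Keywords:** gradient projection; equilibrium problem; regularization; strong convergence; variational inequality

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $\operatorname{Proj}_C$ is the metric projection onto it. A mapping $G$ from a subset of $H$ into $H$ is called

- *$k$-Lipschitzian* if $\|Gx-Gy\|\le k\|x-y\|$, and *nonexpansive* if this holds with $k=1$;
- *$\eta$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$;
- *$\nu$-inverse strongly monotone* ($\nu$-ism) if $\langle Gx-Gy,x-y\rangle\ge\nu\|Gx-Gy\|^2$.

Here the constants are positive and $x,y$ range over the domain of $G$. A bounded linear operator on $H$ that is $\bar\gamma$-strongly monotone is called *strongly positive with coefficient $\bar\gamma$*.

For a bifunction $\phi:C\times C\to\mathbb R$ and a convex function $f:C\to\mathbb R$, the equilibrium problem and the constrained minimization problem have the solution sets

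$$\mathrm{EP}(\phi)=\{x\in C:\phi(x,y)\ge0\ \ \forall y\in C\},\qquad U=\operatorname*{argmin}_{x\in C}f(x).$$

The aim is to approximate a point of $\Omega=U\cap\mathrm{EP}(\phi)$.

In 2000, Moudafi [1] obtained strong convergence to a fixed point of a nonexpansive mapping by blending it with a contraction. In 2006, Marino and Xu [2] brought a strongly positive operator into this iteration, and in 2007, Takahashi and Takahashi [3] adapted Moudafi's method to equilibrium problems. For minimization, Xu [4] treated the gradient-projection step as an averaged mapping. Tian and Liu [5] joined these two lines of work.

In 2013, Tian and Huang [6] added the regularization $f_\lambda=f+\frac\lambda2\|\cdot\|^2$. They defined $T_{\lambda_n}:C\to H$ by

$$\operatorname{Proj}_C(I-\gamma\nabla f_{\lambda_n})=\theta_nI+(1-\theta_n)T_{\lambda_n},\qquad\theta_n=\frac{2-\gamma(L+\lambda_n)}4,\tag{1.1}$$

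where $\nabla f$ is $1/L$-ism. With $V$ Lipschitzian and $A$ strongly positive, their explicit scheme is

$$\begin{cases}\phi(u_n,y)+\frac1{\beta_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ x_{n+1}=\alpha_nrVu_n+(I-\alpha_nA)T_{\lambda_n}u_n,\end{cases}\tag{1.2}$$

where $u_n\in C$. Their implicit scheme has $x_n$ in place of $x_{n+1}$. Under the hypotheses recalled below, they showed that both converge strongly to the solution $z\in\Omega$ of

$$\langle(A-rV)z,z-x\rangle\le0\quad\forall x\in\Omega.\tag{1.3}$$

The two schemes receive separate proofs. For (1.2), a large part of the work is to show that $x_{n+1}-x_n\to0$, using the further conditions

$$\sum|\alpha_{n+1}-\alpha_n|<\infty,\qquad\sum|\beta_{n+1}-\beta_n|<\infty,\qquad\sum|\lambda_{n+1}-\lambda_n|<\infty.\tag{1.4}$$

A shorter approach to iterations of this type goes back to Maingé [7], who examined the indices at which the distance to the solution fails to decrease. His argument is combined with Xu's recursion lemma [8], often in the form given by Saejung and Yotkaew [9]. The general convergence theorems closest to our setting are those of Aoyama and Kohsaka [10] and Aoyama and Toyoda [11], for strongly quasinonexpansive and strongly nonexpansive sequences of mappings. Aoyama [12] shows how to absorb perturbations of size $o(\alpha_n)$. In 2026, Barros et al. [13, Lemma 3.1] used a related lemma on real sequences for Halpern's iteration in $\mathbb R^n$. These results need no conditions like (1.4). In view of the averagedness constant of Ogura and Yamada [14], the redundancy of (1.4) is therefore to be expected.

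The contribution of this paper is a simpler argument. Let $S_n$ be the mapping $x_n\mapsto x_{n+1}$ in (1.2). Under the hypotheses of Section 3, we prove that there is $c>0$ such that, for each $\varepsilon>0$ and all large $n$,

$$\|S_nx-z\|^2\le\max\{\varepsilon,(1-c\alpha_n)\|x-z\|^2\}\quad\forall x\in H.$$

Each convergence theorem then follows in a few lines. The idea of looking at steps that fail to make progress is Maingé's. We measure failure against the factor $1-c\alpha_n$, and we do so at arbitrary points instead of along an orbit. This removes the boundedness step, the lemmas on real sequences with their case distinctions, and the separate analysis of the implicit scheme.

## 2 Preliminaries

The following hypotheses of [6] are in force throughout Sections 2 and 3.

**(H1)** The bifunction $\phi$ satisfies, for all $x,y,q\in C$:

- (A1) $\phi(x,x)=0$;
- (A2) $\phi(x,y)+\phi(y,x)\le0$;
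- (A3) $\limsup_{t\downarrow0}\phi(tq+(1-t)x,y)\le\phi(x,y)$;
- (A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**(H2)** The function $f$ is convex, $\nabla f$ is $1/L$-ism on $C$, $0<\gamma<2/L$, and $\Omega\ne\emptyset$.

**(H3)** The mapping $V:C\to H$ is $l$-Lipschitzian, $A$ is strongly positive with coefficient $\bar\gamma$, and $0<r<\bar\gamma/l$. We put $c=\bar\gamma-rl>0$.

The linear operator $A$ acts on all of $H$, as (1.2) requires. It need not be self-adjoint.

We use the characterization of the projection: for $p\in C$,

$$p=\operatorname{Proj}_Cx\iff\langle x-p,y-p\rangle\le0\quad\forall y\in C.\tag{2.1}$$

Adding two instances of (2.1) gives, for $p=\operatorname{Proj}_Cx$ and $p'=\operatorname{Proj}_Cx'$,

$$\langle(x-x')-(p-p'),p-p'\rangle\ge0.\tag{2.2}$$

In particular, $\operatorname{Proj}_C$ is nonexpansive.

The three lemmas below are known, and we include their proofs. The first is the Ogura–Yamada constant [14] for the gradient-projection step; see also [15, Proposition 2.4].

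**Lemma 2.1** *The mapping $R=I-\operatorname{Proj}_C(I-\gamma\nabla f)$ is $\nu$-ism on $C$ with $\nu=1-\gamma L/4$. Its set of zeros is $U$.*

*Proof* For $x,y\in C$, put $d=x-y$, $b=Rx-Ry$ and $g=\nabla f(x)-\nabla f(y)$. By (2.2), $\langle b-\gamma g,d-b\rangle\ge0$. Hence

$$\langle b,d\rangle\ge\|b\|^2+\frac\gamma L\|g\|^2-\gamma\|g\|\|b\|\ge\Big(1-\frac{\gamma L}4\Big)\|b\|^2.$$

By (2.1), $Rx=0$ means that $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in C$. For convex $f$, this is equivalent to $x\in U$. □

The second is Minty's argument, in the form used for equilibrium problems in [16, 3].

**Lemma 2.2** *A point $q\in C$ lies in $\mathrm{EP}(\phi)$ if and only if $\phi(y,q)\le0$ for all $y\in C$.*

*Proof* Necessity follows from (A2). Conversely, let $y\in C$ and $y_t=ty+(1-t)q$ with $0<t\le1$. By (A1) and (A4),

$$0=\phi(y_t,y_t)\le t\phi(y_t,y)+(1-t)\phi(y_t,q)\le t\phi(y_t,y).$$

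Dividing by $t$ and using (A3) gives $\phi(q,y)\ge0$. □

**Lemma 2.3** *The set $\Omega$ is closed and convex, and (1.3) has exactly one solution $z\in\Omega$. It is characterized by $z=\operatorname{Proj}_\Omega(I-A+rV)z$.*

*Proof* The set $U$ is convex because $f$ is, and closed because $R$ is continuous. The set $\mathrm{EP}(\phi)$ is closed and convex by Lemma 2.2 and (A4).

The mapping $G=A-rV$ is $c$-strongly monotone and $k$-Lipschitzian, with $k=\|A\|+rl$. By (2.1), for any $t>0$ the solutions of (1.3) are the fixed points of $\operatorname{Proj}_\Omega(I-tG)$. For $t=c/k^2$, this mapping is a contraction of $\Omega$ with constant $(1-c^2/k^2)^{1/2}$. Taking $t=1$ gives the last assertion. □

The scheme (1.2) is meaningful because, under (H1), for each $\beta>0$ and $x\in H$ there is exactly one point $u=Q_\beta x\in C$ with

$$\phi(u,y)+\frac1\beta\langle y-u,u-x\rangle\ge0\quad\forall y\in C\tag{2.3}$$

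(see [16, 17]). The convergence proof uses nothing about $Q_\beta$ beyond the defining inequality (2.3).

Strong and weak convergence are written $\to$ and $\rightharpoonup$.

## 3 Main results

Let $z$ be the point given by Lemma 2.3. We assume that

- **(C1)** $\beta_n>0$ and $\liminf_{n\to\infty}\beta_n>0$;
- **(C2)** $\alpha_n\in(0,1)$ and $\alpha_n\to0$;
- **(C3)** $\lambda_n\in(0,2/\gamma-L)$ and $\lambda_n=o(\alpha_n)$.

Define $S_n:H\to H$ by

$$S_nx=\alpha_nrVQ_{\beta_n}x+(I-\alpha_nA)T_{\lambda_n}Q_{\beta_n}x.$$

The implicit scheme is $x_n=S_nx_n$, and the explicit scheme is $x_{n+1}=S_nx_n$.

**Proposition 3.1** *Assume (H1)–(H3) and (C1)–(C3). For every $\varepsilon>0$ there is $N$ such that*

$$\|S_nx-z\|^2\le\max\{\varepsilon,(1-c\alpha_n)\|x-z\|^2\}\quad\text{for all }n\ge N,\ x\in H.\tag{3.1}$$

*Proof* Suppose not. Then there are $\varepsilon>0$ and, for infinitely many $n$, points $x_n\in H$ with

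$$\|S_nx_n-z\|^2>\max\{\varepsilon,(1-c\alpha_n)a_n^2\},\qquad a_n:=\|x_n-z\|.\tag{3.2}$$

All limits below are taken along these indices. Put

$$u_n=Q_{\beta_n}x_n,\qquad\rho_n=\frac1{1-\theta_n}=\frac4{2+\gamma(L+\lambda_n)},\qquad v_n=u_n-\rho_nRu_n.$$

*First, we compare $v_n$ with $x_n$.* By (C3), $1<\rho_n<2$ and

$$2\nu-\rho_n\ge2-\frac{\gamma L}2-\frac4{2+\gamma L}=\frac{\gamma L(2-\gamma L)}{2(2+\gamma L)}=:\kappa>0.\tag{3.3}$$

Since $\phi(u_n,z)\le0$, taking $y=z$ in (2.3) gives $\langle x_n-u_n,u_n-z\rangle\ge0$. Since $Rz=0$, Lemma 2.1 gives $\langle Ru_n,u_n-z\rangle\ge\nu\|Ru_n\|^2$. Therefore

$$\begin{aligned}\|u_n-z\|^2&\le a_n^2-\|x_n-u_n\|^2,\\ \|v_n-z\|^2&\le\|u_n-z\|^2-\rho_n(2\nu-\rho_n)\|Ru_n\|^2.\end{aligned}$$

Thus $\|v_n-z\|\le\|u_n-z\|\le a_n$, and

$$D_n:=a_n^2-\|v_n-z\|^2\ge\|x_n-u_n\|^2+\kappa\|Ru_n\|^2.\tag{3.4}$$

*Next, we expand $S_nx_n$ around $v_n$.* By (1.1),

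$$T_{\lambda_n}u_n=u_n-\rho_n\big[u_n-\operatorname{Proj}_C(u_n-\gamma\nabla f(u_n)-\gamma\lambda_nu_n)\big],$$

so $\|T_{\lambda_n}u_n-v_n\|\le2\gamma\lambda_n\|u_n\|$. Write

$$S_nx_n=v_n+\alpha_nh_n+e_n,\qquad h_n=rVu_n-Av_n,\quad e_n=(I-\alpha_nA)(T_{\lambda_n}u_n-v_n).\tag{3.5}$$

Then $\|h_n\|=O(1+a_n)$ and, by (C3), $\|e_n\|=o(\alpha_n)(1+a_n)$. Since $\alpha_n\to0$, squaring gives

$$\|S_nx_n-z\|^2=a_n^2-D_n+2\alpha_n\langle h_n,v_n-z\rangle+o(\alpha_n)(1+a_n^2).$$

With $w=rVz-Az$, we have $h_n=r(Vu_n-Vz)-A(v_n-z)+w$. Hence, by (H3),

$$\langle h_n,v_n-z\rangle\le rl\,a_n^2-\bar\gamma(a_n^2-D_n)+\langle w,v_n-z\rangle.$$

Insert the last two displays into $\|S_nx_n-z\|^2>(1-c\alpha_n)a_n^2$ and divide by $\alpha_n$. The result is

$$c\,a_n^2+\Big(\frac1{\alpha_n}-2\bar\gamma\Big)D_n\le2\langle w,v_n-z\rangle+o(1)(1+a_n^2).\tag{3.6}$$

*Finally, we pass to the limit in (3.6).* Its right side is at most $2\|w\|a_n+o(1)(1+a_n^2)$, and the coefficient of $D_n\ge0$ tends to $+\infty$. So $\{a_n\}$ is bounded and $D_n\to0$. By (3.4), $x_n-u_n\to0$ and $Ru_n\to0$. Pass to a subsequence with $u_n\rightharpoonup q\in C$. Then also $v_n\rightharpoonup q$.

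By Lemma 2.1,

$$\nu\|Ru_n-Rq\|^2\le\langle Ru_n-Rq,u_n-q\rangle\to0,$$

so $Rq=0$. For $y\in C$, the function $\phi(y,\cdot)$ is weakly lower semicontinuous by (A4). Thus (A2), (2.3) and (C1) give

$$\phi(y,q)\le\liminf\phi(y,u_n)\le\lim\frac{\langle y-u_n,u_n-x_n\rangle}{\beta_n}=0.$$

By Lemmas 2.1 and 2.2, $q\in\Omega$. Now (3.6) and (1.3) yield

$$c\limsup a_n^2\le2\langle w,q-z\rangle\le0.$$

So $v_n\to z$ along the subsequence, and $S_nx_n\to z$ by (3.5). This contradicts (3.2). □

**Theorem 3.1** *Assume (H1)–(H3) and (C1)–(C3). If $x_n=S_nx_n$ for all large $n$, then $\{x_n\}$ converges strongly to the unique solution $z\in U\cap\mathrm{EP}(\phi)$ of (1.3). Equivalently, $z=\operatorname{Proj}_{U\cap\mathrm{EP}(\phi)}(I-A+rV)z$.*

*Proof* Fix $\varepsilon>0$. For large $n$, (3.1) gives $\|x_n-z\|^2\le\max\{\varepsilon,(1-c\alpha_n)\|x_n-z\|^2\}$. Since $c\alpha_n>0$, this forces $\|x_n-z\|^2\le\varepsilon$. The description of $z$ is Lemma 2.3. □

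**Theorem 3.2** *Assume (H1)–(H3), (C1)–(C3) and $\sum_{n=1}^\infty\alpha_n=\infty$. For every $x_1\in H$, the sequence $\{x_n\}$ generated by (1.2) converges strongly to the unique solution $z\in U\cap\mathrm{EP}(\phi)$ of (1.3).*

*Proof* Fix $\varepsilon>0$. Take $N$ as in (3.1), large enough that $c\alpha_n<1$ for $n\ge N$. By induction,

$$\|x_{n+1}-z\|^2\le\max\Big\{\varepsilon,\ \|x_N-z\|^2\prod_{j=N}^n(1-c\alpha_j)\Big\},\qquad n\ge N.$$

The product tends to $0$ because $\sum\alpha_j=\infty$. Hence $\|x_n-z\|^2\le\varepsilon$ for all large $n$. □

These results contain Theorems 3.1 and 3.2 of [6]. The conditions (1.4) have not been used.

**Remark 3.1** The equation $x=S_nx$ has a unique solution for all large $n$. The proofs above do not need this, but we verify it for completeness.

Adding two instances of (2.3) and using (A2) gives (2.2) with $Q_\beta$ in place of $\operatorname{Proj}_C$. So $Q_\beta$ is nonexpansive. With $d,g$ as in Lemma 2.1, we have $\|g\|\le L\|d\|$, and therefore

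$$(L+\lambda)\langle g+\lambda d,d\rangle-\|g+\lambda d\|^2=\big(L\langle g,d\rangle-\|g\|^2\big)+\lambda\big(L\|d\|^2-\langle g,d\rangle\big)\ge0$$

for $\lambda>0$. Thus $\nabla f_\lambda$ is $1/(L+\lambda)$-ism. The computations in Lemma 2.1 and (3.3), with $f_{\lambda_n}$ and $L+\lambda_n$ in place of $f$ and $L$, show that $T_{\lambda_n}=I-\rho_nR_n$, where $R_n$ is $\nu_n$-ism and $\rho_n<2\nu_n$. Hence $T_{\lambda_n}$ is nonexpansive.

Since $\|I-\alpha_nA\|^2\le1-2\alpha_n\bar\gamma+\alpha_n^2\|A\|^2$, the Lipschitz constant of $S_n$ is at most $1-c\alpha_n+\frac12\alpha_n^2\|A\|^2$. So $S_n$ is a contraction once $\alpha_n\|A\|^2<2c$.

## 4 Application

As in [6], the explicit theorem applies to the split feasibility problem of Censor and Elfving [18]. Let $K$ be a nonempty closed convex set in a real Hilbert space $H_2$, and let $B:H\to H_2$ be a nonzero bounded linear operator. The problem is to find a point of

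$$\Gamma=\{x\in C:Bx\in K\}.$$

Following Byrne [19], take the convex function $f(x)=\frac12\|Bx-\operatorname{Proj}_KBx\|^2$. Its gradient is $B^*(I-\operatorname{Proj}_K)B$.

**Theorem 4.1** *Assume (H1), (H3) and $\Gamma\cap\mathrm{EP}(\phi)\ne\emptyset$. Let $L=\|B\|^2$ and $0<\gamma<2/L$, and assume (C1)–(C3) and $\sum\alpha_n=\infty$. Then every sequence generated by (1.2) with this $f$ converges strongly to the solution of (1.3) with $\Omega=\Gamma\cap\mathrm{EP}(\phi)$.*

*Proof* Since $\Gamma\ne\emptyset$, the minimum of $f$ on $C$ is $0$, and $U=\Gamma$. For $x,y\in C$, put $b=(I-\operatorname{Proj}_K)Bx-(I-\operatorname{Proj}_K)By$. By (2.2) for $K$,

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle=\langle b,Bx-By\rangle\ge\|b\|^2\ge\frac1L\|B^*b\|^2.$$

So (H2) holds, and Theorem 3.2 applies. □

The statement of [6, Theorem 4.1] mentions only $\Gamma\ne\emptyset$. We have made explicit the assumption $\Gamma\cap\mathrm{EP}(\phi)\ne\emptyset$, which its proof inherits from [6, Theorem 3.2]. The two assumptions coincide when $\phi=0$.

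## 5 Conclusion

Both convergence theorems of Tian and Huang follow from the one-step estimate (3.1). Its proof shares the elementary facts of Section 2, the inequality (3.4) and the identification of a weak limit with the approach through strongly quasinonexpansive mappings. That approach also requires a bound on the orbit and a convergence lemma for real sequences, and it treats the explicit iteration. Here the single inequality (3.6) gives boundedness, vanishing residuals and strong convergence together. Because it concerns arbitrary points of $H$, it serves the implicit and the explicit scheme alike.
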